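\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{A Sharp Tolerance Threshold and Re-entrant Polarization\\ in Two-Party Competition with Gaussian Satisficing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the satisficing model of two-party competition on a line, a width parameter $q$ measures the tolerance of voters. Machado and Venegeroles described a transition from polarization to convergence at a critical tolerance, and a unique equilibrium near the mean voter once $q$ exceeds an unspecified bound. We determine how far both conclusions can be taken when the satisficing kernel is Gaussian. Every electorate with standard deviation $\sigma$ has exactly one pure Nash equilibrium, with a common platform, as soon as $q\ge\kappa\sigma$, where $\kappa\approx1.2537$. This constant is optimal, and the extremal electorate consists of two equal blocs. As $q/\sigma\to\infty$, the platform lies within $(\theta+o(1))\sigma^2/q$ of the mean, where $\theta\approx0.377$ is also optimal. At lower tolerance there can be many transitions. We classify the sets of tolerances at which a continuous, symmetric, single-peaked voter density admits a polarized equilibrium: they are exactly the finite unions of bounded open intervals that contain all small $q$. Rising tolerance can therefore remove and restore polarization any finite number of times, at prescribed values. For general kernels we prove a local version, in which the center changes stability at any prescribed finite subset of a compact range of tolerances.
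\end{abstract}

\end{frontmatter}

\section{Introduction}

The spatial theory of competition begins with Hotelling \cite{Hotelling}, who argued that two sellers on a line are drawn toward each other. Downs \cite{Downs} carried the argument over to elections, where it places both parties at the median voter.

This prediction is sensitive to how people vote. When alienated voters abstain, parties that maximize votes may separate \cite{HO}, and a bimodal electorate can strengthen the incentive to do so \cite{JSF}. When votes are random, the mean can take the place of the median \cite{Hinich}. In a logit model with valence, Schofield \cite{Schofield} used the electoral covariance to decide whether convergence to the mean is a local equilibrium.

The satisficing model of Yang, Abrams, Kernell and Motter \cite{YAKM} combines abstention with random voting. A voter accepts a party with a probability that decays with ideological distance on a scale $q$, the tolerance. For a Gaussian kernel and a Gaussian electorate with standard deviation $\sigma$, the parties separate when $q$ is below approximately $0.807\sigma$. The model has since been extended to several dimensions \cite{Ven}, to parties with internal ideological distributions \cite{LHD}, and to objectives that include seats \cite{LL}.

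The work closest to ours is that of Machado and Venegeroles \cite{MV}, who allow general kernels and electorates. For symmetric electorates they show that the center changes stability at least once, and they present the transition as a single pitchfork bifurcation \cite[Sections 3.1 and 7]{MV}. For general electorates they describe a unique, non-polarized equilibrium for all $q\ge Q$, which approaches the mean as $q\to\infty$ if the variance is finite \cite[Sections 3.3 and 5]{MV}. The bound $Q$ depends on the whole voter density and is not computed, and no rate of approach is given.

This paper finds the limits of these two conclusions for the Gaussian kernel. First, we show that $Q$ can be taken proportional to $\sigma$, and we find the best constant of proportionality and the best uniform rate of approach to the mean. Second, we show that for symmetric single-peaked electorates the local stability coefficient of \cite{MV} decides whether any polarized equilibrium exists. Third, we construct such electorates with any prescribed pattern of finitely many transitions, subject only to the known behavior at small and large $q$. The single transition thus fails in general, even under symmetry and single-peakedness. The local part of the construction works for every kernel admitted in \cite{MV}.

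Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} summarizes the results. Sections~\ref{sec:threshold}, \ref{sec:peaked} and~\ref{sec:reentrance} give the statements and proofs of the three contributions in turn. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} discusses what remains open.

\section{The Model}\label{sec:model}

We use the framework of \cite{YAKM,MV}. A voter at $x\in\R$ is satisfied with a party at $u$ with probability $f(|x-u|/q)$, independently for the two parties. She chooses uniformly among the parties that satisfy her, and abstains if there are none.

\begin{assumption}\label{as:kernel}
The kernel $f:[0,\infty)\to[0,1]$ is $C^4$ and decreases strictly from $f(0)=1$ to $0$. It satisfies $f'(0)=0>f''(0)$, and its first four derivatives are integrable.
\end{assumption}

The \emph{Gaussian kernel} is $g(t):=e^{-t^2/2}$, which we regard as a function on $\R$.

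\begin{assumption}\label{as:density}
The position $X$ of a random voter has a bounded continuous density $\rho$.
\end{assumption}

All densities below satisfy Assumption~\ref{as:density}. We call $\rho$ \emph{symmetric single-peaked} if it is even and nonincreasing on $[0,\infty)$. When the parties stand at $u$ and $v$, their payoffs are
\[
V_1(u,v)=\E\Bigl[f\Bigl(\tfrac{|X-u|}{q}\Bigr)\Bigl(1-\tfrac12f\Bigl(\tfrac{|X-v|}{q}\Bigr)\Bigr)\Bigr],\qquad V_2(u,v)=V_1(v,u).
\]
These make sense for any law of $X$, and we say so explicitly when a result needs no density.

\begin{definition}
An \emph{equilibrium} is a pure Nash equilibrium $(u,v)\in\R^2$. It is \emph{convergent} if $u=v$ and \emph{polarized} otherwise. The \emph{polarization set} $\mathcal P(\rho)$ is the set of $q>0$ at which a polarized equilibrium exists.
\end{definition}

In the center--distance coordinates $m=(u+v)/2$ and $d=(u-v)/2$, the first-order conditions read $F^+=F^-=0$, where
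\[
F^\pm(m,d):=\tfrac12\bigl(\partial_uV_1\pm\partial_vV_2\bigr).
\]
Stability refers to the gradient dynamics $\dot m=F^+$, $\dot d=F^-$.

We take the following facts from \cite[Lemmas 1 and 4, Proposition 1, Theorems 1 and 3]{MV}. If $\rho$ is even, then $(0,0)$ is a rest point with diagonal Jacobian. Its entries are $\alpha(q):=\partial_mF^+(0,0)$ and
\begin{equation}\label{eq:mu}
\mu(q):=\partial_dF^-(0,0)=\frac2q\int_0^\infty\psi(t)\rho(qt)\,dt,\qquad
\psi:=f''\bigl(1-\tfrac12f\bigr)+\tfrac12(f')^2 .
\end{equation}
The function $\psi$ is continuous, bounded and integrable, with $\psi(0)<0<\int_0^\infty\psi$. If $\rho(0)>0$, then $\mu$ is positive for small $q$ and negative for large $q$. Finally, let $\beta(q)$ be the coefficient of $d^3$ in $F^-(0,d)$. A simple zero of $\mu$ at which $\alpha\ne0$ and $\beta<0$ is a supercritical pitchfork: two rest points with $d\neq0$ branch off on the side where $\mu>0$.

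\begin{remark}
A rest point need not be an equilibrium, because a party may gain from a long move. Our uniqueness statements concern equilibria, and their proofs use such moves.
\end{remark}

\section{Main Results}\label{sec:main}

The kernel is Gaussian unless we state otherwise. In that case $\psi(t)=h(t^2)$ and
\begin{equation}\label{eq:h}
q^2\mu(q)=\E\,h(X^2/q^2),\qquad h(s):=e^{-s/2}\bigl(s-1+\tfrac12e^{-s/2}\bigr).
\end{equation}
The bracket increases on $[0,\infty)$, so $h$ changes sign once, from negative to positive, at the root $s_*$ of
\begin{equation}\label{eq:sstar}
\tfrac12e^{-s_*/2}=1-s_*,\qquad 0.636<s_*<0.637 .
\end{equation}
Our two main constants are
\[
\kappa:=s_*^{-1/2}\approx1.2537,\qquad \theta:=\max_{y>0}\frac{(1-g(y))^2}{y}\approx0.377 .
\]

\subsection{High Tolerance: the Optimal Threshold}

Theorem~\ref{thm:threshold} covers every electorate with finite standard deviation $\sigma$. It needs no symmetry, smoothness or genericity.
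\begin{itemize}
\item \textit{Uniqueness.} For $q\ge\kappa\sigma$ there is exactly one equilibrium, and it is convergent.
\item \textit{Lower bound.} For every $q<\kappa\sigma$, some electorate with standard deviation $\sigma$ has a polarized equilibrium and no stable convergent one.
\item \textit{Distance to the mean.} For $q\ge\kappa\sigma$ the platform is within $\theta(1+\sigma^2/q^2)\sigma^2/q$ of the mean, and $\theta$ cannot be lowered.
\end{itemize}

\subsection{Equilibria in the Single-Peaked Case}

For symmetric single-peaked densities, Theorem~\ref{thm:criterion} turns the local coefficient $\mu$ into a global criterion.
\begin{itemize}
\item \textit{Convergence ($\mu(q)\le0$).} The center $(0,0)$ is the only equilibrium.
\item \textit{Polarization ($\mu(q)>0$).} A polarized equilibrium exists, and no convergent equilibrium is stable.
\end{itemize}
Within this class the optimal threshold drops from $\kappa\sigma$ to about $1.065\sigma$ (Corollary~\ref{cor:uniform}).

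\subsection{Re-entrant Polarization}

\begin{itemize}
\item \textit{Gaussian kernel.} The polarization sets of symmetric single-peaked densities are exactly the finite unions of bounded open intervals in $(0,\infty)$ that contain all small $q$ (Theorem~\ref{thm:classification}).
\item \textit{General kernels.} Under Assumption~\ref{as:kernel} alone, any finite subset of a compact interval of tolerances is the zero set of $\mu$ on that interval for some symmetric single-peaked density, with all these zeros simple (Theorem~\ref{thm:general}).
\end{itemize}
In the Gaussian case this alternation differs from the hysteresis discussed in \cite{MV}. It is a property of the equilibrium set at each fixed $q$ and does not depend on the history of $q$.

\subsection{Explicit Examples}

A mixture of two centered normal densities already shows re-entrance. If seven eighths of the voters have standard deviation $1$ and the rest have standard deviation $1/20$, then the center is the only equilibrium at $q=0.1$, whereas at $q=0.4$ it is unstable and a polarized equilibrium exists (Section~\ref{sec:examples}).

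\section{Proof of the Optimal Threshold}\label{sec:threshold}

Replacing $X$ by $X/q$, we may take $q=1$. We do so in the lemmas and proofs of this section and the next.

\subsection{The Potential and the First-Order Conditions}

Put $A(u):=\E\,g(X-u)$ and $B(u,v):=\E[g(X-u)g(X-v)]$, so that $V_1=A(u)-\frac12B(u,v)$. The function
\[
\Phi(u,v):=A(u)+A(v)-\tfrac12B(u,v),
\]
which also appears in \cite[proof of Theorem 4]{LHD}, is an exact potential in the sense of \cite{MS}. Indeed $V_1=\Phi-A(v)$ and $V_2=\Phi-A(u)$.

\begin{lemma}[Existence and mirror deviations]\label{lem:exist}
For any law of $X$, the potential attains its maximum, and every maximizer is an equilibrium. If $X$ has an even density, then no convergent profile other than $(0,0)$ is an equilibrium. If in addition $\mu(1)>0$, then a polarized equilibrium exists and $(0,0)$ is unstable.
\end{lemma}

\begin{proof}
Since $A$ vanishes at infinity and $B\ge0$, we have $\limsup\Phi\le\max A$ as $|(u,v)|\to\infty$. On the other hand $\Phi(u,u)\ge\frac32A(u)$. Hence the maximum is attained, and neither party can improve on a maximizer.

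For an even density,
\begin{equation}\label{eq:B}
B(u,v)=g(u)g(v)\,\E\bigl[e^{-X^2}\cosh((u+v)X)\bigr]\ \ge\ g(u)g(v)B_0,\qquad B_0:=B(0,0),
\end{equation}
with equality exactly when $u+v=0$. As $A$ is even, $V_1(-m,m)>V_1(m,m)$ for $m\ne0$. Finally, $\Phi(d,-d)=\Phi(0,0)+\mu(1)d^2+o(d^2)$. If $\mu(1)>0$, the origin is not a maximizer, so every maximizer is polarized. The origin is unstable because $\mu(1)$ is an eigenvalue of its Jacobian.
\end{proof}

For $y\in\R$ write $s=y^2$ and $z=e^{-s/2}$, and let $\delta=e^{-d^2/2}$. Then $g(y\mp d)=\delta ze^{\pm dy}$. With $Y:=X-m$, the derivatives $\partial_uV_1$ and $\partial_vV_2$ are the expectations at $y=Y$ of $\delta z(y\mp d)(e^{\pm dy}-\delta z/2)$. Adding and subtracting gives
\begin{equation}\label{eq:foc}
F^+(m,d)=\delta\,\E\bigl[Yk_d(Y^2)\bigr],\qquad F^-(m,d)=\delta d\,\E\,h_d(Y^2),
\end{equation}
where
\[
k_d(s):=z\Bigl(\cosh dy-\frac{d\sinh dy}{y}-\frac{\delta z}{2}\Bigr),\qquad
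h_d(s):=z\Bigl(\frac{y\sinh dy}{d}-\cosh dy+\frac{\delta z}{2}\Bigr).
\]

\subsection{Localization of Best Replies}

The next two lemmas bound expectations by means of quadratic majorants, the classical device behind Chebyshev-type inequalities \cite{KS}.

\begin{lemma}[Best replies stay near the mean]\label{lem:local}
Let $X$ have any law with $\E X=0$ and $\E X^2\le s_*$. Then every best reply $u$ to any position $v$ satisfies $u^2<0.3$.
\end{lemma}

\begin{proof}
By reflection we may assume $u\ge0$. Put $w:=1-\frac12g(X-v)\in[\frac12,1]$, $W:=g(X-u)w$ and $V:=\E W$. Comparing $u$ with the position $0$ and using Jensen's inequality,
\[
V\ge\tfrac12\E\,g(X)\ge\tfrac12e^{-s_*/2}=1-s_* .
\]
The first-order condition is $\E[(X-u)W]=0$. Since $W^2\le W$, it gives $uV=\E[XW]\le(s_*V)^{1/2}$. Thus $u^2\le s_*/(1-s_*)$, and so $u<1.4$.

Let $r:=e^{-1/2}$. We claim that
\begin{equation}\label{eq:quad}
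2w\,y\,g(y)\le\frac{(y+1)^2}{2-r}-r\qquad\text{for all }y\in\R,\ w\in[\tfrac12,1].
\end{equation}
For $y\ge0$ the left side is at most $2y$, and $(y+1)^2-(2-r)(2y+r)=(y+r-1)^2\ge0$. For $y\le0$ the left side is at most $yg(y)$. This function has value $-r$ and derivative $0$ at $y=-1$. Its second derivative $(y^3-3y)g(y)$ has its extrema at $y^2=3\pm\sqrt6$, and is therefore at most $1.39<2/(2-r)$. Taylor's formula completes the proof of \eqref{eq:quad}.

Set $y=X-u$ in \eqref{eq:quad} and take expectations. The left side vanishes, so
\[
(1-u)^2\ge r(2-r)-s_*>0.845-0.637>0.456^2 .
\]
Together with $u<1.4$, this forces $u<0.544$.
\end{proof}

\subsection{A Pointwise Inequality}

Let $\gamma:=h'(s_*)$. By \eqref{eq:sstar}, $\gamma=1-s_*^2\in(0.594,0.596)$. A tangent-line bound on $h_d$ would show that polarization requires $\E(X-m)^2>s_*$. For an asymmetric electorate this is not enough, since $m$ differs from the mean. We therefore prove the bound with an additional term, which will account for that difference.

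\begin{lemma}[Strengthened tangent bound]\label{lem:pointwise}
Let $0<d^2\le0.3$. Then $k_d(s_*)>0$, and $\omega(s):=\bigl(1-k_d(s)/k_d(s_*)\bigr)^2$ satisfies
\begin{equation}\label{eq:pointwise}
h_d(s)+0.56\,\omega(s)<\gamma(s-s_*)\qquad\text{for all }s\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\lambda:=d^2$, so that $0.86<\delta\le1-\lambda/2+\lambda^2/8\le1-0.45\lambda$. We have $k_d=z(P-\delta z/2)$, where
\[
P(s)=\sum_{n\ge0}c_ns^n,\qquad 0<c_n=\frac{\lambda^n(2n+1-\lambda)}{(2n+1)!}\le\frac{\lambda^n}{(2n)!}.
\]
In particular $c_0=1-\lambda$ and $0.45\lambda\le c_1\le\lambda/2$. Using $P(s_*)\ge c_0+c_1s_*$ and \eqref{eq:sstar},
\begin{equation}\label{eq:kstar}
k_d(s_*)\ge2(1-s_*)(s_*-0.55\lambda)>0.726\cdot0.471>0.34 .
\end{equation}

\textit{The size of $\omega$ on $[0,3]$.} Differentiation in $s$ gives $k_d'=z(\delta z/2-G)$, where $G:=P/2-P'$. The Taylor coefficients of $G$ satisfy
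\[
\frac{c_n}2-(n+1)c_{n+1}\ge\frac{\lambda^n(2n+1-2\lambda)}{2(2n+1)!}>0 ,
\]
so $G\ge G(0)=\frac12-\lambda+\lambda^2/6\ge0.2$. Hence $\delta z/2-G\le\delta/2-G(0)\le3\lambda/4\le0.225$. For $s\ge s_*$ we have $z/2<0.364$, which improves this to $\delta z/2-G<0.17$.

In the other direction, $\sum_{n\ge2}3^nc_n\le\sum_{n\ge2}(3\lambda)^n/(2n)!\le\lambda^2$. On $[0,3]$ this yields
\[
G\le\tfrac12P(3)-c_1\le\tfrac12(1-\lambda+c_1+\lambda^2)\le\tfrac12,
\qquad\text{so}\qquad k_d'\ge\tfrac12z(\delta z-1)\ge-\frac1{8\delta}>-0.17 .
\]
By \eqref{eq:kstar}, the ratio $|k_d'|/k_d(s_*)$ is thus at most $2/3$ on $[0,s_*]$ and at most $1/2$ on $[s_*,3]$. Therefore
\begin{equation}\label{eq:omega}
0.56\,\omega(s)\le
\begin{cases}
0.25\,(s-s_*)^2,&0\le s\le s_*,\\
0.14\,(s-s_*)^2,&s_*\le s\le3 .
\end{cases}
\end{equation}

\textit{The inequality on $[0,3]$.} In the expansion
\[
\frac{y\sinh dy}{d}-\cosh dy=s-1+\sum_{n\ge1}\frac{\lambda^ns^n(s-2n-1)}{(2n+1)!},
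\]
each term of the sum is nonpositive when $s\le3$. Since $\delta<1$, it follows that $h_d(s)<h(s)$. Next, write
\[
\gamma(s-s_*)-h(s)=(s-s_*)^2\Delta(s),\qquad
\Delta(s):=-\int_0^1(1-t)\,h''\bigl(s_*+t(s-s_*)\bigr)\,dt .
\]
On $[0,3]$, the function $-h''=\frac14z(5-s-2z)$ is a product of positive decreasing factors. Hence $\Delta$ is decreasing there. Moreover $\gamma(3-s_*)>1.40$ and $h(3)<0.48$, so
\[
\Delta(s_*)=\tfrac14(1-s_*)(1+3s_*)>0.26,\qquad \Delta(3)>\frac{1.40-0.48}{5.6}>0.16 .
\]
Comparison with \eqref{eq:omega} proves \eqref{eq:pointwise} for $s\le3$.

\textit{The inequality on $[3,\infty)$.} Here we use $\max g''=2e^{-3/2}$ to obtain
\[
h_d(s)=\frac{g'(y+d)-g'(y-d)}{2d\delta}+\frac{\delta z^2}{2}\le\frac{2e^{-3/2}}{0.86}+\frac{e^{-3}}2<0.55 .
\]
Also $k_d>0$ because $P\ge0.7$, and $k_d\le z\cosh dy\le e^{-(1-\lambda)s/2}\le e^{-1.05}<2k_d(s_*)$. Thus $\omega\le1$. The left side of \eqref{eq:pointwise} is below $1.11$, while the right side exceeds $1.40$.
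\end{proof}

\subsection{Uniqueness and Optimality}

\begin{theorem}[Optimal threshold and rate]\label{thm:threshold}
Let the kernel be Gaussian.
\begin{enumerate}
\item[(a)] Let $X$ have any law with mean $\bar x$ and finite standard deviation $\sigma$, and let $q\ge\kappa\sigma$. Then there is exactly one equilibrium. It has the form $(m_0,m_0)$, and
\[
|m_0-\bar x|\le\theta\Bigl(1+\frac{\sigma^2}{q^2}\Bigr)\frac{\sigma^2}{q}.
\]
\item[(b)] If $0<q<\kappa\sigma$, some even mixture of two normal densities, with overall standard deviation $\sigma$, has a polarized equilibrium and no stable convergent equilibrium.
\item[(c)] There are densities $\rho_n$ of variance $1$ and tolerances $q_n\to\infty$ along which $q_n|m_0-\bar x|\to\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Normalize $q=1$ and $\bar x=0$, so that $\sigma^2\le s_*$. An equilibrium exists by Lemma~\ref{lem:exist}. By Lemma~\ref{lem:local}, every equilibrium has $m^2+d^2=(u^2+v^2)/2<0.3$. Whenever $m^2<0.3$, we have $\E Y^2=\sigma^2+m^2<0.937$.

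\textit{No polarized equilibrium.} Suppose $d\ne0$. By \eqref{eq:foc}, the condition $F^+=0$ gives
\[
-m=\E Y=\E\Bigl[Y\Bigl(1-\frac{k_d(Y^2)}{k_d(s_*)}\Bigr)\Bigr].
\]
The Cauchy--Schwarz inequality yields $\gamma m^2\le0.937\gamma\,\E\,\omega(Y^2)\le0.56\,\E\,\omega(Y^2)$. The condition $F^-=0$ gives $\E\,h_d(Y^2)=0$. Taking expectations in \eqref{eq:pointwise}, we get
\[
0.56\,\E\,\omega(Y^2)<\gamma(\sigma^2+m^2-s_*)\le\gamma m^2,
\]
which is a contradiction.

\textit{Uniqueness.} Let $\zeta(y):=y(1-g(y))^2$. Then $2F^+(m,0)=\E[Y-\zeta(Y)]$. Since $1-z\le s/2$ and $z(1-z)\le\frac14$,
\[
\zeta'(y)=(1-z)^2+2sz(1-z)\le s .
\]
Consequently $2\,\partial_mF^+(m,0)\le-1+\E Y^2<0$ on the interval $m^2<0.3$. So $F^+(\cdot,0)$ has only one zero there.

\textit{Distance to the mean.} At that zero, $|m|=|\E\,\zeta(Y)|\le\theta(\sigma^2+m^2)$. We have $\theta\le\max|g'|<0.61$ and $|m|<0.55$, whence $|m|\le\theta\sigma^2/(1-0.55\,\theta)\le\sigma^2$. Substituting back gives $|m|\le\theta\sigma^2(1+\sigma^2)$.

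(b) With $q=1$ we have $\sigma^2>s_*$. Mix, with equal weights, the normal densities of variance $\varepsilon^2$ centered at $\pm(\sigma^2-\varepsilon^2)^{1/2}$. By \eqref{eq:h}, $\mu(1)\to h(\sigma^2)>0$ as $\varepsilon\to0$. Lemma~\ref{lem:exist} applies for small $\varepsilon$.

(c) Let $y_*$ attain the maximum that defines $\theta$, so that $\zeta(y_*)=\theta y_*^2<y_*$. Take $q=1$. Let $X=y_*$ with probability $\pi_\varepsilon$ and $X=-\varepsilon$ otherwise, where
\[
\pi_\varepsilon\bigl(y_*-\zeta(y_*)\bigr)=(1-\pi_\varepsilon)\bigl(\varepsilon-\zeta(\varepsilon)\bigr).
\]
This says that $F^+(0,0)=0$. As $\varepsilon\to0$, the ratio $\pi_\varepsilon/\varepsilon$ has a positive limit, and
\[
\bar x=\E\,\zeta(X)=\theta\pi_\varepsilon y_*^2+O(\varepsilon^5),\qquad \sigma^2=\pi_\varepsilon y_*^2+O(\varepsilon^2).
\]
The uniqueness argument in (a) shows that $m_0=0$ for small $\varepsilon$. Thus $|m_0-\bar x|/\sigma^2\to\theta$ and $\sigma\to0$. Adding a small independent centered normal variable to $X$ produces a density. It leaves $\bar x$ unchanged, and it changes $\sigma$ and the simple zero $m_0$ as little as we wish. Rescaling to variance $1$ finishes the proof.
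\end{proof}

\section{Proof of the Single-Peaked Case}\label{sec:peaked}

The main observation of this section is that, when $\mu\le0$, the party farther from the center gains by moving to the mirror image of its rival.

\begin{theorem}[The local criterion is global]\label{thm:criterion}
Let the kernel be Gaussian and let $\rho$ be symmetric single-peaked. If $\mu(q)\le0$, then $(0,0)$ is the only equilibrium. If $\mu(q)>0$, then a polarized equilibrium exists and no convergent equilibrium is stable. In particular,
\[
\mathcal P(\rho)=\{q>0:\mu(q)>0\}.
\]
Moreover, every simple zero of $\mu$ is a supercritical pitchfork.
\end{theorem}

\begin{proof}
Take $q=1$. The case $\mu>0$ is Lemma~\ref{lem:exist}. Write $\rho(x)=\nu([|x|,\infty))$ for a finite nonzero measure $\nu$ on $(0,\infty)$. Then $A(u)=\int\!\int_{-t}^tg(x-u)\,dx\,\nu(dt)$, and hence
\[
-A'(u)=u\,g(u)\,a(u),\qquad a(u):=2\int\frac{\sinh tu}{u}\,g(t)\,\nu(dt).
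\]
The function $a$ is even and strictly increasing on $[0,\infty)$, with $a''(0)>0$. By symmetry and the identity in \eqref{eq:B},
\begin{equation}\label{eq:antidiag}
F^-(0,d)=\partial_uV_1(d,-d)=d\,g(d)\bigl[\tfrac12B_0\,g(d)-a(d)\bigr],\qquad \mu=\tfrac12B_0-a(0).
\end{equation}

Suppose that $\mu\le0$ and $|u|>|v|$. Integrating $A'$ gives $A(v)-A(u)>a(0)\bigl(g(v)-g(u)\bigr)$. By \eqref{eq:B},
\[
B(-v,v)-B(u,v)\le B_0\,g(v)\bigl(g(v)-g(u)\bigr)\le B_0\bigl(g(v)-g(u)\bigr).
\]
Combining the two bounds,
\[
V_1(-v,v)-V_1(u,v)>-\mu\,\bigl(g(v)-g(u)\bigr)\ge0 .
\]
The same argument applies to party 2, so every equilibrium has $|u|=|v|$. Lemma~\ref{lem:exist} excludes $u=v\ne0$. The case $u=-v\ne0$ is excluded because the bracket in \eqref{eq:antidiag} is then negative. Since an equilibrium exists, it is $(0,0)$.

At a zero of $\mu$, formula \eqref{eq:antidiag} gives $\beta=-B_0/4-a''(0)/2<0$. Differentiating $F^+(m,0)=-\E[g'(Y)(1-\frac12g(Y))]$ gives $\alpha=\mu-\E[g'(X)^2]<0$. This proves the last claim.
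\end{proof}

The integral
\[
\int_0^\ell\psi(t)\,dt=\frac12\int_0^\ell e^{-t^2}dt-\ell e^{-\ell^2/2}
\]
first decreases in $\ell$ and then increases to a positive limit. It therefore has a single positive zero $\ell_*\approx1.626$. It is positive at $\ell=1.64$, so $\ell_*^2<2.7$.

\begin{corollary}[Optimal threshold for single-peaked electorates]\label{cor:uniform}
Let $\kappa_1:=\sqrt3/\ell_*\approx1.065$. For the Gaussian kernel and a symmetric single-peaked density with standard deviation $\sigma$, the center is the only equilibrium whenever $q\ge\kappa_1\sigma$. No smaller constant has this property.
\end{corollary}

\begin{proof}
The derivative $h'=\frac12z(3-s-z)$ is positive on $[0,2.7]$ and negative on $[3,\infty)$, and $h$ is concave on $[0,3]$. So the tangent to $h$ at any point of $[0,2.7]$ lies above $h$ on all of $[0,\infty)$.

By Khintchine's representation of unimodal laws \cite{DJ}, $X$ has the law of $UZ$, where $U$ is uniform on $[-1,1]$ and $Z$ is independent of $U$. Take $q=1$ and put $\ell^2:=\E Z^2=3\sigma^2\le\ell_*^2$. Conditioning on $U$ and using the tangent at $U^2\ell^2$,
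\[
\mu(1)=\E\,h(U^2Z^2)\le\E\,h(U^2\ell^2)=\frac1\ell\int_0^\ell\psi\le0 .
\]
Theorem~\ref{thm:criterion} gives uniqueness. If instead $\ell>\ell_*$, the uniform law on $[-\ell,\ell]$ has $\E\,h(X^2)>0$. So do all sufficiently close symmetric trapezoidal densities, and these have polarized equilibria.
\end{proof}

\section{Proof of Re-entrance}\label{sec:reentrance}

We now let $q$ vary. The construction starts from a power law for which the integral in \eqref{eq:mu} vanishes at every $q$. We perturb this power law to create the desired signs, and then truncate it to a density without moving the zeros.

\subsection{Prescribing Zeros for a General Kernel}

Let $f$ satisfy Assumption~\ref{as:kernel}. The Mellin transform $M(b):=\int_0^\infty\psi(t)t^{b-1}dt$ is real analytic on $(0,1)$. It tends to $-\infty$ as $b\to0$ and to $\int_0^\infty\psi>0$ as $b\to1$. Hence it has an isolated zero $p\in(0,1)$. Define
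\[
TR(q):=\int_0^\infty\psi(t)\,t^{p-1}R(qt)\,dt .
\]
If $\rho(x)$ is a positive multiple of $|x|^{p-1}R(|x|)$, then $\mu(q)$ is a positive multiple of $q^{p-2}TR(q)$. Note that $T1=0$, and that $T$ sends $x^b$ to $M(p+b)q^b$ for small $|b|$.

Fix nodes $0<q_1\le\dots\le q_n$, with $n$ odd. They are required to be distinct, except that for the Gaussian kernel a value may occur twice. Choose $\varepsilon>0$ so small that $\eta:=n\varepsilon<\min(p,1-p)$ and $p$ is the only zero of $M$ in $[p-\eta,p+\eta]$. Let $\mathcal E$ be the span of the functions $x^{j\varepsilon}$ with $j$ odd and $|j|\le n$. Then $T$ is an automorphism of $\mathcal E$. Our target and its preimage are
\[
\tau(q):=-\prod_{i=1}^n\sinh\bigl(\varepsilon\log(q/q_i)\bigr)\in\mathcal E,\qquad \varphi_\infty:=T^{-1}\tau .
\]
With $\Pi(q):=\prod_i(q-q_i)$, the quotient $\tau/\Pi$ extends to a continuous, strictly negative function on $(0,\infty)$.

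For $L>1$, let $\pi_L(x)$ be the point of $[1/L,L]$ nearest to $x$. For $\varphi\in\mathcal E$ set
\[
R_{L,\varphi}:=\chi_L\cdot\bigl(L+\varphi\circ\pi_L\bigr),\qquad
\chi_L(x):=\begin{cases}
(e^Lx)^{1-p}\bigl(2-p-(1-p)e^Lx\bigr),&0<x\le e^{-L},\\
1,&e^{-L}\le x\le e^L,\\
\max(2-e^{-L}x,\,0),&x\ge e^L .
\end{cases}
\]
The cutoff $\chi_L$ is continuous, increasing on the first piece and nonincreasing on the last, and $|x\chi_L'|\le2$. Statements about derivatives are understood away from the finitely many break points.

\begin{lemma}[Truncation with exact zeros]\label{lem:truncate}
There are $\varphi_L\in\mathcal E$, defined for large $L$ and tending to $\varphi_\infty$, such that $R_L:=R_{L,\varphi_L}$ and $\tau_L:=TR_L$ have the following properties.
\begin{enumerate}
\item[(a)] A positive multiple $\rho_L$ of $|x|^{p-1}R_L(|x|)$ is a symmetric single-peaked density. It is Lipschitz, compactly supported, and strictly decreasing in $|x|$ on its support.
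\item[(b)] $|xR_L'(x)|\le C(x^\eta+x^{-\eta})$, with $C$ independent of $L$.
\item[(c)] $\tau_L/\Pi$ extends continuously and tends to $\tau/\Pi$ uniformly on compact subsets of $(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All estimates below are uniform for $\varphi$ in a bounded subset of $\mathcal E$.

\textit{Shape.} Both $\varphi\circ\pi_L$ and $x(\varphi\circ\pi_L)'$ are $O(L^\eta)=o(L)$, uniformly in $x$. On $[e^{-L},e^L]$, the function $x^{p-1}R_{L,\varphi}$ is therefore positive for large $L$, with derivative $x^{p-2}\bigl((p-1)L+o(L)\bigr)<0$. It is affine and decreasing on $(0,e^{-L}]$, and it decreases to $0$ on $[e^L,2e^L]$. This gives (a) for any bounded choice of $\varphi_L$.

\textit{Convergence.} The error $S:=R_{L,\varphi}-L-\varphi$ vanishes on $[1/L,L]$. Outside this interval $L^\eta\le x^\eta+x^{-\eta}$, and wherever $\chi_L\ne1$ we have $L\le(x^\eta+x^{-\eta})/\eta$. Hence
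\begin{equation}\label{eq:error}
|S(x)|+|xS'(x)|\le C\,(x^\eta+x^{-\eta})\,\mathbf 1_{\{x\notin[1/L,L]\}},
\end{equation}
which gives (b). Since $T1=0$, we have $TR_{L,\varphi}-T\varphi=TS$, and also $q\,(TS)'=T(xS')$. The integrals $\int_0^\infty|\psi|\,t^{p-1\pm\eta}dt$ are finite. By \eqref{eq:error} and dominated convergence, $TR_{L,\varphi}\to T\varphi$ in $C^1$ on compact sets. For the Gaussian kernel we may instead differentiate $\psi$ in
\[
TS(q)=q^{-p}\int_0^\infty\psi(x/q)\,x^{p-1}S(x)\,dx,
\]
and the convergence holds in $C^2$.

\textit{Interpolation.} Let $J$ send a function to its values at the nodes, together with its derivative at each double node. This is a vector in $\R^n$. The elements of $\mathcal E$ are $q^{-\eta}$ times the polynomials of degree at most $n$ in $q^{2\varepsilon}$. By Hermite interpolation, $JT:\mathcal E\to\R^n$ is onto. Choose a subspace $\mathcal E'$ on which it is bijective.

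The maps $\varphi\mapsto JTR_{L,\varphi}$ are affine and converge to $JT$, and $JT\varphi_\infty=0$. For large $L$ they therefore have a zero $\varphi_L\in\varphi_\infty+\mathcal E'$, with $\varphi_L\to\varphi_\infty$. Thus $J\tau_L=0$, and $\tau_L\to\tau$ in $C^1$ on compact sets (in $C^2$ for the Gaussian kernel). Taylor's formula with integral remainder at each node now gives (c).
\end{proof}

\begin{theorem}[Prescribed changes of stability]\label{thm:general}
Let $f$ satisfy Assumption~\ref{as:kernel}, let $I\subset(0,\infty)$ be a compact interval, and let $\mathcal Z\subset I$ be finite. There is a symmetric single-peaked density for which the zeros of $\mu$ in $I$ are exactly the points of $\mathcal Z$, and all of them are simple.
\end{theorem}

\begin{proof}
Use the points of $\mathcal Z$ as nodes, adding one node outside $I$ if $|\mathcal Z|$ is even. For large $L$, Lemma~\ref{lem:truncate}(c) gives $\tau_L/\Pi<0$ on $I$. The density $\rho_L$ has the required property.
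\end{proof}

\subsection{All Tolerances for the Gaussian Kernel}

For the Gaussian kernel,
\[
M(b)=\tfrac14\,\Gamma(b/2)\bigl(1-(1-b)\,2^{1+b/2}\bigr).
\]
The bracket increases on $(0,1)$. So $M$ is negative to the left of its only zero $p\approx0.593$ and positive to the right. It remains to show that the truncation creates no zeros at very small or very large $q$.

\begin{lemma}[No further zeros]\label{lem:tails}
For the Gaussian kernel and all large $L$, we have $\tau_L/\Pi<0$ on the whole of $(0,\infty)$.
\end{lemma}

\begin{proof}
Define
\[
N(t):=\int_t^\infty\psi(y)y^{p-1}dy=-\int_0^t\psi(y)y^{p-1}dy .
\]
Since $\psi$ changes sign once, $N>0$ on $(0,\infty)$. As $N(t)\sim t^p/(2p)$ at $0$, there are $C_1,C_2>0$ with $C_1t^p\le N(t)\le C_2t^p$ on $(0,1]$. At infinity, $N(t)\sim t^pe^{-t^2/2}$ and $tN'(t)\sim-t^{p+2}e^{-t^2/2}$. Hence $tN(t)$ decreases on some ray $[t_1,\infty)$. Integration by parts gives
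\begin{equation}\label{eq:parts}
\tau_L(q)=\int_0^\infty N(x/q)\,R_L'(x)\,dx .
\end{equation}

Because $n$ is odd, the coefficient of $q^{-\eta}$ in $\tau$ is positive and that of $q^\eta$ is negative. Since $M(p-\eta)<0<M(p+\eta)$, the coefficients of $x^{-\eta}$ and $x^\eta$ in $\varphi_\infty$ are both negative. As $\varphi_L\to\varphi_\infty$, there are $c>0$ and $x_0>1$ such that, for all large $L$,
\[
xR_L'(x)\ge cx^{-\eta}\ \text{ on }(1/L,1/x_0],\qquad xR_L'(x)\le-cx^{\eta}\ \text{ on }[x_0,L).
\]
The monotonicity of $\chi_L$ also gives $R_L'\ge0$ on $(0,1/L)$ and $R_L'\le0$ on $(L,\infty)$.

Let $x_0<x_1<L$. If $q\le1/(t_1x_1)$, then $xN(x/q)$ decreases on $[1/x_1,\infty)$. Discard the nonnegative contribution of $(0,1/x_1)$ to \eqref{eq:parts}, and compare $xN(x/q)$ with its value at $1/x_0$. By Lemma~\ref{lem:truncate}(b),
\[
\frac{x_0\,\tau_L(q)}{N(1/(x_0q))}\ge c\int_{1/x_1}^{1/x_0}x^{-2-\eta}dx-C\int_{1/x_0}^\infty(x^\eta+x^{-\eta})\,x^{-2}dx .
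\]
If $q\ge x_1$, discard instead the nonpositive contribution of $(x_1,\infty)$ to get
\[
q^p\tau_L(q)\le C_2C\int_0^{x_0}(x^\eta+x^{-\eta})\,x^{p-1}dx-C_1c\int_{x_0}^{x_1}x^{p-1+\eta}dx .
\]
In each display, the integral that involves $x_1$ diverges as $x_1\to\infty$, and the other is a finite constant. We can therefore fix $x_1$, independently of $L$, so that $\tau_L>0$ on $(0,1/(t_1x_1)]$, $\tau_L<0$ on $[x_1,\infty)$, and all nodes lie strictly between these two ranges. On both ranges $\tau_L/\Pi<0$. Lemma~\ref{lem:truncate}(c) covers the compact interval between them.
\end{proof}

\begin{theorem}[Classification of polarization sets]\label{thm:classification}
Let the kernel be Gaussian. A subset of $(0,\infty)$ is the polarization set of some symmetric single-peaked density if and only if it has the form
\begin{equation}\label{eq:form}
(0,b_0)\cup(a_1,b_1)\cup\dots\cup(a_k,b_k),\qquad 0<b_0\le a_1<b_1\le\dots\le a_k<b_k<\infty,
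\end{equation}
for some $k\ge0$. The density can be chosen Lipschitz, compactly supported, and strictly decreasing in $|x|$ on its support. If the $2k+1$ positive endpoints are distinct, it can be chosen so that each of them is a supercritical pitchfork.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:criterion}, $\mathcal P(\rho)=\{\mu>0\}$.

\textit{Necessity.} The map $\xi\mapsto\E\,h(\xi X^2)$ is holomorphic for $\operatorname{Re}\xi>0$, because $h(\xi x^2)$ is bounded in $x$, locally uniformly in $\xi$. So $\mu$ is real analytic on $(0,\infty)$. Since $\rho(0)>0$, it is positive for small $q$ and negative for large $q$. It thus has finitely many zeros, and $\{\mu>0\}$ has the form \eqref{eq:form}.

\textit{Sufficiency.} Take $b_0,a_1,b_1,\dots,a_k,b_k$ as nodes. Their number is odd, and no value occurs more than twice. For large $L$, Lemma~\ref{lem:tails} shows that $\rho_L$ satisfies $\{\mu>0\}=\{\Pi<0\}$, which is the set \eqref{eq:form}. Its shape is given by Lemma~\ref{lem:truncate}(a). Distinct nodes are simple zeros of $\mu$, so they are supercritical pitchforks by Theorem~\ref{thm:criterion}.
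\end{proof}

\section{Symmetric Electorate Examples}\label{sec:examples}

\subsection{Case 1: Three Electorates with One Critical Value}

For each of the following laws, $\E\,h(X^2/q^2)$ has a single zero $q_c$. The last two are limits of continuous densities.
\begin{center}
\begin{tabular}{lcl}
\hline
Electorate & $q_c/\sigma$ (rounded) & Role\\
\hline
Normal & $0.807$ & benchmark of \cite{YAKM,MV}\\
Uniform & $1.065$ & extremal in Corollary~\ref{cor:uniform}\\
Two equal blocs & $1.254$ & extremal in Theorem~\ref{thm:threshold}\\
\hline
\end{tabular}
\end{center}
At a fixed variance, the shape of the electorate can thus raise the tolerance needed to rule out polarization by about $55$ percent over the normal benchmark, and by no more.

\subsection{Case 2: A Normal Electorate with a Centrist Core}

Let $X$ be standard normal with probability $7/8$, and centered normal with standard deviation $1/20$ otherwise. Its density is smooth, symmetric and single-peaked. Gaussian integration in \eqref{eq:h} gives
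\[
8q^2\mu(q)=7\Lambda(q)+\Lambda(20q),\qquad \Lambda(q):=\frac{q}{2\sqrt{q^2+2}}-\frac{q^3}{(q^2+1)^{3/2}} .
\]
The signs of this expression determine the equilibria through Theorem~\ref{thm:criterion}.
\begin{center}
\begin{tabular}{lcccc}
\hline
$q$ & $0.04$ & $0.1$ & $0.4$ & $1$\\
\hline
$8q^2\mu(q)$ (rounded) & $0.10$ & $-0.07$ & $0.11$ & $-0.95$\\
Polarized equilibrium & yes & no & yes & no\\
\hline
\end{tabular}
\end{center}
At $q=0.1$, the core makes up a large share of the voters whom a party can reach, and it holds both parties at the center. At $q=0.4$, many more voters outside the core are within reach, and it pays to separate in order to share fewer of them. At $q=1$, the whole electorate is narrow relative to the tolerance, and the parties converge again.

\section{Conclusion}\label{sec:conclusion}

With Gaussian satisficing, the variance alone gives a tolerance that guarantees convergence. From $\kappa\sigma$ on, every electorate has a single pure equilibrium, located near its mean, and no smaller multiple of $\sigma$ suffices. At lower tolerance, the known signs of $\mu$ at small and large $q$, together with analyticity, account for all the restrictions on the polarization set of a symmetric single-peaked electorate. Within this model, more tolerant voters can produce more polarized parties.

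Several questions remain. The optimal constants and the classification are proved only for the Gaussian kernel, two parties and one dimension. For other kernels, Theorem~\ref{thm:general} controls only the local coefficient $\mu$ on a compact range, and we do not know which of them have two equal blocs as their extremal electorate. Our construction also prescribes where polarization occurs without prescribing its size. It would be useful to know how large the separation between the parties can be when the transitions are close together.

\begin{thebibliography}{99}
\bibitem{Hotelling} H. Hotelling, Stability in competition, Economic Journal 39 (1929) 41--57.
\bibitem{Downs} A. Downs, An Economic Theory of Democracy, Harper \& Row, New York, 1957.
\bibitem{HO} M. J. Hinich, P. C. Ordeshook, Plurality maximization vs vote maximization: A spatial analysis with variable participation, American Political Science Review 64 (1970) 772--791.
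\bibitem{JSF} M. I. Jones, A. D. Sirianni, F. Fu, Polarization, abstention, and the median voter theorem, arXiv:2103.12847 (2021).
\bibitem{Hinich} M. J. Hinich, Equilibrium in spatial voting: The median voter result is an artifact, Journal of Economic Theory 16 (1977) 208--219.
\bibitem{Schofield} N. Schofield, The mean voter theorem: Necessary and sufficient conditions for convergent equilibrium, Review of Economic Studies 74 (2007) 965--980.
\bibitem{YAKM} V. C. Yang, D. M. Abrams, G. Kernell, A. E. Motter, Why are U.S. parties so polarized? A ``satisficing'' dynamical model, SIAM Review 62 (2020) 646--657.
\bibitem{Ven} R. Venegeroles, Beyond the median voter: A model of how the ideological dimension shapes party polarization, Physical Review E 111 (2025) 054316.
\bibitem{LHD} N. Lanzetti, J. Hajar, F. D\"orfler, Modeling of political systems using Wasserstein gradient flows, arXiv:2209.05382 (2022).
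\bibitem{LL} J. Liu, W. Lin, A dynamic model of party differentiation under electoral competition, arXiv:2609.26568 (2026).
\bibitem{MV} D. M. Machado, R. Venegeroles, Symmetry breaking, hysteresis, and convergence to the mean voter in two-party spatial competition, arXiv:2601.07108 (2026).
\bibitem{MS} D. Monderer, L. S. Shapley, Potential games, Games and Economic Behavior 14 (1996) 124--143.
\bibitem{KS} S. Karlin, W. J. Studden, Tchebycheff Systems: With Applications in Analysis and Statistics, Interscience, New York, 1966.
\bibitem{DJ} S. Dharmadhikari, K. Joag-Dev, Unimodality, Convexity, and Applications, Academic Press, 1988.
\end{thebibliography}

\end{document}
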